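\documentclass[aps,nofootinbib,reprint,amsmath,amssymb,onecolumn,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage{csquotes}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Reg}{\mathcal{R}}

\begin{document}

\title{Information-directed sampling for bandits: the regret bound in a single step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Information Directed Sampling (IDS) is built on the principle that an agent who pays little for each bit of information cannot lose much overall. Hirling, Nicoletti and Celani made this precise for discounted bandits, bounding the regret of any policy in terms of its information ratio, the effective horizon and the entropy of the prior. We prove their bound, with the same constant and for every value of the tuning parameter, by looking at a single decision. The entropy of a belief is a finite weighted average, and Jensen's inequality for this average shows that the excess of the regret over the bound has a supremum $M\le\gamma M$. No sum over time, chain rule or auxiliary optimization is needed. The same comparison gives short proofs of the two regret laws for two-state Bernoulli bandits: IDS has bounded regret with symmetric coins, and logarithmic regret when one coin is fair. The second law was supported by numerical evidence in the original work.
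\end{abstract}

\maketitle

\section{Introduction}

\begin{displayquote}
``Simplify, simplify.''
---Henry David Thoreau, Walden
\end{displayquote}

\noindent A learner who must act before it knows the world will make mistakes, and some of them will be instructive. How much can these mistakes cost in total? Must we follow the learner through its entire life to find out, or is it enough to watch it decide once?

For Multi-Armed Bandits, Russo and Van Roy answered the first question through the \textit{information ratio}, which compares the regret of a decision with what the decision reveals \cite{RVR16}. Information Directed Sampling (IDS) is the policy that makes this ratio as small as possible \cite{RVR18}. Discounted regret was treated in Ref.~\cite{RVRsat}, and ratios with general exponents in Ref.~\cite{LG}. Hirling, Nicoletti and Celani \cite{HNC} then introduced an information measure adapted to a discount factor $\gamma$. Their main theorem states that any policy with information ratio $\Psi_\alpha$, started from a belief of entropy $H$, has regret at most $[\Psi_\alpha/(1-\gamma)]^\alpha H^{1-\alpha}$.

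Their proof builds a H\"older inequality for cumulative costs out of Young's inequality and a minimization over a multiplier. It then rewrites the information through a Bregman divergence and sums it by telescoping. The shortest alternative we know is to adapt the proof of Theorem 5 of Lattimore and Gy\"orgy \cite{LG}, or that of the discounted bound in Ref.~\cite{RVRsat}. That route has three stages: expand the regret along the random sequence of posteriors, apply Jensen's or the Cauchy--Schwarz inequality across times and histories, and control the accumulated information by telescoping or by the chain rule.

The goal of this note is to show that one decision suffices. We keep the concavity on which all these arguments rest, but apply it to the few outcomes of a single step. The right-hand side of the theorem then satisfies the Bellman equation of the regret as an inequality, and taking a supremum ends the proof. The sequence of posteriors and the accumulated information never appear. The whole argument is the first paragraph of Appendix \ref{app:bound}.

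Comparing a value function with a solution of a Bellman inequality is a classical device of dynamic programming \cite{Blackwell}, and Bellman recursions have been used in this area before. Qu, Namkoong and Zeevi \cite{QNZ} write one for the cumulative squared regret and return to the regret by Cauchy--Schwarz. Xu \cite{Xu} uses information potentials that telescope inside a Bellman program. What we add is the observation that the nonlinear bound can itself serve as the comparison function. With other comparison functions, we also prove the regret laws of the two examples studied in Ref.~\cite{HNC}.

\section{Partially observable decision processes}
\noindent We first recall the setting of Ref.~\cite{HNC}, allowing any finite sets of states, actions and observations.

\subsection{Beliefs and policies}
\noindent The environment is in a fixed hidden state $s$. An action $a$ produces an observation $y$ with probability $p(y|s,a)$ and a reward of mean $r(s,a)$. An agent with belief $b(s)$ assigns to $y$ the probability $p_b(y|a)=\sum_s b(s)p(y|s,a)$, and after seeing it holds the belief
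\begin{equation}
    b'_{ay}(s)=\frac{b(s)\,p(y|s,a)}{p_b(y|a)} \; .
    \label{eq:bayes}
\end{equation}
A policy $\pi(a|b)$ defines an average over the next belief,
\begin{equation}
    \mathsf{P}_\pi f(b)=\sum_{a,y}\pi(a|b)\,p_b(y|a)\,f(b'_{ay}) \; ,
\end{equation}
where terms of zero probability are omitted. By Eq.~\eqref{eq:bayes}, the mean of the next belief is $b$. Hence $\mathsf{P}_\pi$ leaves linear functions unchanged, and the concave entropy $H(b)=-\sum_s b(s)\log b(s)$ satisfies $\mathsf{P}_\pi H\le H$.

\subsection{Bellman equation for the regret}
\noindent Let $\gamma\in[0,1)$, and write $T=1/(1-\gamma)$ for the effective horizon. The expected discounted reward $v_\pi(b)$ is bounded and obeys Bellman's equation $v_\pi=r_\pi+\gamma\mathsf{P}_\pi v_\pi$, where $r_\pi(b)=\sum_{a,s}\pi(a|b)b(s)r(s,a)$. An agent who is told the state earns on average $\bar v(b)=T\sum_s b(s)\max_a r(s,a)$. The \textit{regret} and the \textit{one-step regret} are
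\begin{equation}
    \Reg_\pi=\bar v-v_\pi \; ,\qquad \Delta_\pi=(1-\gamma)\bar v-r_\pi\ge0 \; .
\end{equation}
Since $\bar v$ is linear, $\mathsf{P}_\pi\bar v=\bar v$, and Bellman's equation becomes
\begin{equation}
    \Reg_\pi=\Delta_\pi+\gamma\,\mathsf{P}_\pi\Reg_\pi \; .
    \label{eq:bellman}
\end{equation}
We denote the optimal regret by $\Reg^*=\inf_\pi\Reg_\pi$.

\subsection{Two-state Bernoulli bandits}
\noindent In the examples, $s,a\in\{-1,1\}$, and coin $a$ pays $1$ with probability $(1+sa\,\delta_a)/2$ and $0$ otherwise. The payment is the observation. The problem is \textit{symmetric} if $\delta_-=\delta_+=\delta$, and has \textit{one fair coin} if $\delta_-=0$ and $\delta_+=\delta$. In both cases we take $\delta,\gamma\in(0,1)$ and use the notation
\begin{equation}
    \theta=\frac{1+\delta}{2} \; ,\qquad \lambda=\log\frac{\theta}{1-\theta} \; ,\qquad b_\pm=b(\pm1) \; ,\qquad \ell=\log\frac{b_-}{b_+} \; .
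\end{equation}

\section{Information directed sampling}
\noindent The information measure of Ref.~\cite{HNC} mixes the current entropy with its expected decrease:
\begin{equation}
    I_\pi=(1-\gamma)H+\gamma\,(H-\mathsf{P}_\pi H)\ge 0 \; .
    \label{eq:info}
\end{equation}
For $\alpha\in(0,1]$, the information ratio is $\Psi_\alpha(\pi)=\sup_b \Delta_\pi(b)^{1/\alpha}/I_\pi(b)^{1/\alpha-1}$. We work with its power $\Psi_\alpha(\pi)^\alpha$, which also makes sense at $\alpha=0$:
\begin{equation}
    K_\alpha(\pi)=\sup_b\frac{\Delta_\pi(b)}{I_\pi(b)^{1-\alpha}} \; .
    \label{eq:ratio}
\end{equation}
Here $0/0=0$, $c/0=\infty$ for $c>0$, and $0^0=1$. An IDS($\alpha$) policy is one that chooses, at each belief, a distribution over actions minimizing the fraction in Eq.~\eqref{eq:ratio}.

\begin{theorem}[Hirling, Nicoletti and Celani \cite{HNC}]
\label{thm:main}
Let $\gamma\in[0,1)$ and $\alpha\in[0,1]$. For every policy $\pi$ with $K_\alpha(\pi)<\infty$ and every belief $b$,
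\begin{equation}
    \Reg_\pi(b)\le K_\alpha(\pi)\,T^\alpha H(b)^{1-\alpha} \; .
    \label{eq:main}
\end{equation}
The right-hand side is $[\Psi_\alpha(\pi)/(1-\gamma)]^\alpha H(b)^{1-\alpha}$ for $\alpha>0$, and $H(b)\sup(\Delta_\pi/I_\pi)$ for $\alpha=0$.
\end{theorem}

The proof (Appendix \ref{app:bound}) starts by solving the definition \eqref{eq:info} for the entropy:
\begin{equation}
    H=(1-\gamma)\,(T I_\pi)+\gamma\,\mathsf{P}_\pi H \; .
    \label{eq:average}
\end{equation}
In words, $H(b)$ is a weighted average of the number $TI_\pi(b)$ and of the entropies $H(b'_{ay})$, with weights $1-\gamma$ and $\gamma\,\pi(a|b)p_b(y|a)$. By Eq.~\eqref{eq:bellman}, $\Reg_\pi(b)$ is the average of $T\Delta_\pi(b)$ and of the regrets $\Reg_\pi(b'_{ay})$ with \textit{the same weights}. The information ratio bounds $T\Delta_\pi$ by a concave function of $TI_\pi$, and concave upper bounds survive averaging. This is why the regret is bounded by the same function of the entropy.

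\section{Symmetric coins}
\noindent When the coins have equal bias, both move the belief in the same way. The agent cannot influence what it learns, so it has no reason to explore. The optimality of greedy play in this problem is classical \cite{BJK,Feldman}. Its finite-horizon regret is analyzed in Ref.~\cite{KK}, and its discounted regret and its agreement with IDS in Ref.~\cite{HNC}. We recover the discounted results in the following form (Appendix \ref{app:coins}).

\begin{proposition}
\label{prop:sym}
In the symmetric problem, IDS($\alpha$) is greedy and optimal for every $\alpha\in[0,1]$. Its regret is at most $1/\delta$ for all $b$ and $\gamma$. At the uniform belief, with $\rho=\sqrt{1-\gamma^2(1-\delta^2)}$, the regret equals
\begin{equation}
    \frac{\delta\,(1+\gamma)}{2\rho\,(\rho+\gamma\delta)} \; ,
    \label{eq:symexact}
\end{equation}
which tends to $1/(2\delta)$ as $\gamma\to1$.
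\end{proposition}

\section{One fair coin}
\noindent A fair coin teaches nothing, so the agent must now pay for its evidence. Optimal policies for two-state bandits are known to have a threshold form \cite{Keener}. Ref.~\cite{HNC} found a regret logarithmic in $T$, as in the bound of Lai and Robbins \cite{LR}, using an approximate solution for the optimal policy and numerical computations for IDS($0$). Both growth laws can be proved without locating a decision boundary (Appendix \ref{app:coins}).

\begin{proposition}
\label{prop:fair}
In the problem with one fair coin, fix $\delta$, a belief with $0<b_+<1$, and $\alpha\in[0,1)$. As $T\to\infty$,
\begin{equation}
    \Reg^*(b)=\frac{b_-}{2\lambda}\log T+O(1) \; ,\qquad
    \Reg^*(b)\le\Reg_{\mathrm{IDS}(\alpha)}(b)\le\frac{1}{1-\alpha}\left(\frac{b_-}{2\lambda}+\frac{1}{4\delta}\right)\log T+O(1) \; .
    \label{eq:fair}
\end{equation}
\end{proposition}

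The restriction $\alpha<1$ is necessary. If $b_+<b_-$, the greedy policy IDS($1$) tosses the fair coin forever and has regret $\delta b_+T/2$.

\section{Discussion}
\noindent The discounted regret bound is a statement about one decision. The information measure of Ref.~\cite{HNC} makes entropy and regret obey the same averaging rule, and concavity carries the bound from the one-step quantities to the total ones. The endpoints $\alpha=0$ and $\alpha=1$ need no separate treatment. The proof also applies unchanged to any nonnegative concave measure of uncertainty in place of the Shannon entropy.

For one fair coin, we have identified the leading coefficient of the optimal regret, but only the order of growth of the regret of IDS($\alpha$). A sharper comparison function might show how the latter depends on $\alpha$, and so help to explain the advantage of small $\alpha$ observed in Ref.~\cite{HNC}.

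\appendix

\section{Derivation of the regret bound}
\label{app:bound}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We drop the subscript $\pi$. The function $\varphi(h)=K_\alpha T^\alpha h^{1-\alpha}$ is nonnegative and concave on $[0,\infty)$, and $(1-\gamma)\varphi(TI)=K_\alpha I^{1-\alpha}\ge\Delta$. Jensen's inequality for the finite average \eqref{eq:average} therefore gives
\begin{equation}
    \varphi(H)\;\ge\;(1-\gamma)\,\varphi(TI)+\gamma\,\mathsf{P}[\varphi(H)]\;\ge\;\Delta+\gamma\,\mathsf{P}[\varphi(H)] \; .
\end{equation}
Subtracting this from Eq.~\eqref{eq:bellman}, we see that $F=\Reg-\varphi(H)$ satisfies $F\le\gamma\mathsf{P}F$. Its supremum $M$ is finite because $\Reg$ is bounded. Thus $M\le\gamma M$, that is, $M\le0$.
\end{proof}

Appendix B of Ref.~\cite{HNC} also states the bound for a generic information measure $\Theta\ge0$, with its cumulative discounted cost $C_\Theta$ in place of $H$, and allows the hidden state to evolve. The proof above covers this version word for word, whenever $C_\Theta$ is finite. Indeed, Eq.~\eqref{eq:average} is replaced by the defining relation $C_\Theta=\Theta+\gamma\mathsf{P}C_\Theta$, and Eq.~\eqref{eq:bellman} holds for any dynamics of the state when $\Delta$ is the sub-optimality gap $\bar v-r_\pi-\gamma\mathsf{P}\bar v$ used there.

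\section{Derivations for the two-state problems}
\label{app:coins}
\noindent This Appendix is not needed for Theorem \ref{thm:main}. It reuses the last step of the proof above, which is the standard comparison principle of discounted dynamic programming.

\begin{lemma}
\label{lem:comp}
Consider a set of beliefs that the updates under $\pi$ cannot leave. On this set, if $U$ is bounded below and $U\ge\Delta_\pi+\gamma\mathsf{P}_\pi U$, then $\Reg_\pi\le U$. If $W$ is bounded above and $W\le\Delta_\pi+\gamma\mathsf{P}_\pi W$, then $\Reg_\pi\ge W$.
\end{lemma}
\begin{proof}
Both $F=\Reg_\pi-U$ and $F=W-\Reg_\pi$ are bounded above and satisfy $F\le\gamma\mathsf{P}_\pi F$. Hence $\sup F\le\gamma\sup F$, and $F\le0$.
\end{proof}

When the state is known, IDS plays the better coin and has zero regret. We may therefore restrict ourselves to the beliefs with $0<b_+<1$, a set that no update leaves. Let $\mathsf{Q}$ be the average over one toss of a coin of bias $\delta$. In state $s$, such a toss changes $\ell$ by $-s\lambda$ with probability $\theta$, and by $s\lambda$ otherwise. Since $p_b(y|a)b'_{ay}(s)=b(s)p(y|s,a)$, we have for any function $f$
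\begin{equation}
    \mathsf{Q}[b_s f(\ell)]=b_s\left[\theta f(\ell-s\lambda)+(1-\theta)f(\ell+s\lambda)\right] \; .
    \label{eq:toss}
\end{equation}
Let $\kappa$ be the unique positive solution of
\begin{equation}
    \theta e^{\kappa\lambda}+(1-\theta)e^{-\kappa\lambda}=\cosh(\kappa\lambda)+\delta\sinh(\kappa\lambda)=1/\gamma \; .
    \label{eq:kappa}
\end{equation}
By Eq.~\eqref{eq:toss}, the functions $b_-e^{\kappa\ell}$ and $b_+e^{-\kappa\ell}$ are left unchanged by $\gamma\mathsf{Q}$. These are the power laws in the ansatz of Ref.~\cite{HNC}.

\subsection*{Symmetric case}
\begin{proof}[Proof of Proposition \ref{prop:sym}]
Here $\mathsf{P}_\pi=\mathsf{Q}$ for every policy, so $I_\pi$ does not depend on $\pi$. Thus IDS minimizes $\Delta_\pi$, whose smallest value is $\delta m$ with $m=\min(b_+,b_-)$. Every policy satisfies $\Reg_\pi\ge\delta m+\gamma\mathsf{Q}\Reg_\pi$. Lemma \ref{lem:comp}, applied to IDS with $U=\Reg_\pi$, shows that IDS is optimal.

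Next, take $U=(2/\delta)\sqrt{b_+b_-}=(2/\delta)\,b_+e^{\ell/2}$. Equation \eqref{eq:toss} gives $\mathsf{Q}U=\sqrt{1-\delta^2}\,U\le(1-\delta^2/2)U$, the usual Bhattacharyya contraction. Hence $U-\gamma\mathsf{Q}U\ge\delta\sqrt{b_+b_-}\ge\delta m$, and the regret is at most $U\le1/\delta$.

Finally, on the lattice $\ell\in\lambda\mathbb{Z}$, consider the bounded function
\begin{equation}
    V=\delta T\,m\left(1-c\,e^{-\kappa|\ell|}\right) \; ,\qquad c=\gamma\delta/\rho \; .
\end{equation}
For $\ell\ne0$ a toss cannot cross the origin, so $V=\delta m+\gamma\mathsf{Q}V$ by the invariance of the power laws. At $\ell=0$, the same equation reads
\begin{equation}
    1-c=1-\gamma+\gamma(1-\delta)(1-cw) \; ,\qquad w=e^{-\kappa\lambda} \; .
    \label{eq:origin}
\end{equation}
By Eq.~\eqref{eq:kappa}, $w<1$ is a root of $\gamma(1-\delta)w^2-2w+\gamma(1+\delta)$. It is the smaller root, because the polynomial is negative at $1$. Therefore $\gamma(1-\delta)w=1-\rho$, and Eq.~\eqref{eq:origin} reduces to $c\rho=\gamma\delta$, which holds. By both halves of the Lemma, $V$ is the regret on the lattice. At $\ell=0$ it equals $\delta T(\rho-\gamma\delta)/(2\rho)$, which is Eq.~\eqref{eq:symexact} because $\rho^2-\gamma^2\delta^2=1-\gamma^2$.
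\end{proof}

\subsection*{One fair coin case}
\begin{proof}[Proof of Proposition \ref{prop:fair}]
Let $x=\pi(1|b)$ be the probability of tossing the biased coin, and let $J=H-\mathsf{Q}H\in[0,H]$ be the mutual information between that toss and the state. Then
\begin{equation}
    \mathsf{P}_\pi f=(1-x)f+x\,\mathsf{Q}f \; ,\qquad
    \Delta(x)=\frac{\delta}{2}\left[(1-x)b_++x\,b_-\right] \; ,\qquad
    I(x)=\frac{H}{T}+\gamma xJ \; .
\end{equation}

\textit{Lower bound.} Take $W=(\delta T/2)\,b_-\left[1-(\kappa e^{\ell})^\kappa\right]$, which is bounded above. By the invariance of $b_-e^{\kappa\ell}$, we have $W-\gamma\mathsf{Q}W=\delta b_-/2$. The inequalities $1-e^{-u}\le u$ and $\log z\le z$ give
\begin{equation}
    W-\gamma W\le\frac{\delta}{2}\,b_-\,\kappa\log\frac{e^{-\ell}}{\kappa}\le\frac{\delta}{2}\,b_-e^{-\ell}=\frac{\delta}{2}\,b_+ \; .
\end{equation}
Averaging these two relations with weights $x$ and $1-x$ yields $W-\gamma\mathsf{P}_\pi W\le\Delta_\pi$ for every policy, so $\Reg^*\ge W$. Equation \eqref{eq:kappa} gives $\kappa=1/(\delta\lambda T)+O(T^{-2})$, and hence $W=b_-\log T/(2\lambda)+O(1)$ at a fixed belief.

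\textit{Upper bounds.} As in Wald's analysis of sequential tests \cite{Wald}, we use the drift of $\ell$. Put $\Lambda=\log T+\lambda$, so that the given belief has $\ell\le\Lambda$ for large $T$. Suppose that a policy satisfies, for constants $A,B\ge0$,
\begin{equation}
    \text{(i)}\;\; x=0 \;\text{ when } \ell>\log T \; ,\qquad
    \text{(ii)}\;\; \Delta\le A\,x\,b_-+B/T \;\text{ when } \ell\le\Lambda \; .
\end{equation}
By (i), the updates cannot leave the set $\ell\le\Lambda$. On this set $L=b_-(\Lambda-\ell)/(\delta\lambda)$ is nonnegative, and Eq.~\eqref{eq:toss} gives $L-\gamma\mathsf{P}_\pi L\ge L-\mathsf{P}_\pi L=x\,b_-$. By (ii), the Lemma applies to $U=AL+B$, so
\begin{equation}
    \Reg_\pi\le\frac{A\,b_-(\Lambda-\ell)}{\delta\lambda}+B \; .
    \label{eq:upper}
\end{equation}
The policy that tosses the biased coin exactly when $\ell\le\log T$ satisfies (i) and (ii) with $A=B=\delta/2$, since $b_+<1/T$ for $\ell>\log T$. Together with the lower bound, this proves the formula for $\Reg^*$.

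It remains to check (i) and (ii) for IDS($\alpha$), which minimizes $\Delta(x)/I(x)^{1-\alpha}$ over $x\in[0,1]$. If $\ell>\log T$ and $x>0$, then $T-1=\gamma T$ and $0\le J\le H$ give
\begin{equation}
    \frac{\Delta(x)}{\Delta(0)}=1+x(e^\ell-1)>1+x\gamma T\ge\frac{I(x)}{I(0)}\ge\left(\frac{I(x)}{I(0)}\right)^{1-\alpha} \; .
\end{equation}
The only minimizer is then $x=0$, which proves (i).

For (ii), we take $A=\delta/[2(1-\alpha)]$ and $B=A(\Lambda+1)/(2\gamma\delta^2)$. Pinsker's inequality \cite{CT} states that the Kullback--Leibler divergence between Bernoulli laws of means $\mu$ and $\nu$ is at least $2(\mu-\nu)^2$. Since $J$ is the mean divergence between the law of the toss given the state and its unconditional law, we have $J\ge2\delta^2b_+b_->0$. If IDS chooses $x=1$, (ii) is immediate. If it chooses $x<1$, the derivative of $\log\Delta-(1-\alpha)\log I$ is nonnegative there, which rearranges to
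\begin{equation}
    \Delta(x)\le A\,(b_--b_+)\left(x+\frac{H}{\gamma TJ}\right) \; .
    \label{eq:firstorder}
\end{equation}
In particular $b_->b_+$, so $\ell>0$. We have $H=b_+\ell+\log(1+b_+/b_-)\le(\ell+1)\,b_+/b_-$ and $b_--b_+=b_-^2-b_+^2\le b_-^2$. It follows that
\begin{equation}
    (b_--b_+)\frac{H}{J}\le\frac{\ell+1}{2\delta^2}\le\frac{\Lambda+1}{2\delta^2} \; ,
\end{equation}
and Eq.~\eqref{eq:firstorder} implies (ii). Equation \eqref{eq:upper} now becomes
\begin{equation}
    \Reg_{\mathrm{IDS}(\alpha)}\le\frac{1}{1-\alpha}\left[\frac{b_-(\Lambda-\ell)}{2\lambda}+\frac{\Lambda+1}{4\gamma\delta}\right] \; ,
\end{equation}
which gives the last inequality in Eq.~\eqref{eq:fair}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{RVR16} D. Russo and B. Van Roy, An information-theoretic analysis of Thompson sampling, J. Mach. Learn. Res. \textbf{17}(68), 1 (2016).
\bibitem{RVR18} D. Russo and B. Van Roy, Learning to optimize via information-directed sampling, Oper. Res. \textbf{66}, 230 (2018).
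\bibitem{RVRsat} D. Russo and B. Van Roy, Satisficing in time-sensitive bandit learning, arXiv:1803.02855 (2018).
\bibitem{LG} T. Lattimore and A. Gy\"orgy, Mirror descent and the information ratio, arXiv:2009.12228 (2020).
\bibitem{HNC} A. Hirling, G. Nicoletti, and A. Celani, Information-directed sampling for bandits: a primer, arXiv:2512.20096 (2025).
\bibitem{Blackwell} D. Blackwell, Discounted dynamic programming, Ann. Math. Statist. \textbf{36}, 226 (1965).
\bibitem{QNZ} Y. Qu, H. Namkoong, and A. Zeevi, A broader view of Thompson sampling, arXiv:2510.07208 (2025).
\bibitem{Xu} Y. Xu, Bellman-sufficient information complexity, arXiv:2606.11171 (2026).
\bibitem{BJK} R. N. Bradt, S. M. Johnson, and S. Karlin, On sequential designs for maximizing the sum of $n$ observations, Ann. Math. Statist. \textbf{27}, 1060 (1956).
\bibitem{Feldman} D. Feldman, Contributions to the ``two-armed bandit'' problem, Ann. Math. Statist. \textbf{33}, 847 (1962).
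\bibitem{KK} V. A. Kobzar and R. V. Kohn, A PDE-based analysis of the symmetric two-armed Bernoulli bandit, arXiv:2202.05767 (2022).
\bibitem{Keener} R. Keener, Further contributions to the ``two-armed bandit'' problem, Ann. Statist. \textbf{13}, 418 (1985).
\bibitem{LR} T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, Adv. Appl. Math. \textbf{6}, 4 (1985).
\bibitem{Wald} A. Wald, \textit{Sequential Analysis} (Wiley, 1947).
\bibitem{CT} T. M. Cover and J. A. Thomas, \textit{Elements of Information Theory}, 2nd ed. (Wiley, 2006), Lemma 11.6.1.
\end{thebibliography}

\end{document}
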